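# On the Solutions to the Bellman Equation without Weak Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines what is left of the uniqueness theorem of Bich, Drugeon and Morhaim for deterministic dynamic programs when weak continuity is removed, while a monotone aggregator, an invariant order interval and transversality are kept. The sets of reals that arise as the values taken at one state by the solutions in that interval are exactly the sets with a minimum and a maximum. If each state has countably many successors, exactly the analytic ones arise. If each state has finitely many successors, exactly those with no strictly increasing sequence arise. With $n$ states and a payoff determined by the first $k$ actions, the maximal number of solutions is $k^n$. We also give sharp bounds on the transfinite length of value iteration. For aggregators that are right-continuous in the future payoff, a history-dependent form of weak continuity is necessary and sufficient for the value function to be the only solution.

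**Keywords:** Dynamic Programming, Temporal Aggregators, Transversality, Multiplicity.

**JEL Classification:** C61, D90.

## 1. Introduction

The Bellman equation is useful to the extent that the value function can be recognized among its solutions. The usual device is a transversality condition, which makes the remote future irrelevant along each feasible path. For additive payoffs, Kamihigashi [7] shows that no topology is needed: an order interval that is invariant under the Bellman operator, and whose endpoints satisfy transversality, contains exactly one solution, the value function.

For a general monotone aggregator, three approaches supply the missing regularity. A first one uses semicontinuity and compactness, as in the biconvergence theory of Streufert [11]. In this tradition, Bloise, Le Van and Vailakis [5] show that, under their regularity assumptions, multiple solutions can only come from multiple recursive utilities. A second one is order-theoretic and assumes that greedy policies exist (Sargent and Stachurski [10]). A third one, due to Bich, Drugeon and Morhaim [4], needs neither compactness nor greedy policies. It adds to the hypotheses of [7] a single assumption, *weak continuity*, which requires a certain value to be stable under small perturbations.

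Some assumption of this kind is known to be needed. A jump of the aggregator can prevent the value function from solving the Bellman equation [4, Example 4.6]. The interplay between a jump and an unattained optimum, on which our examples rely, goes back at least to Bertsekas and Shreve [3, Chapter 3]; see also [2, Chapter 4]. These counterexamples do not say how much is lost. Nor, to our knowledge, does the literature on multiplicity caused by behaviour at infinity (e.g., [1, 5]), since transversality excludes that cause.

We keep every hypothesis of [4, Theorem 4.2] except weak continuity, and obtain four exact answers.

First, we characterize the sets of real values that the solutions can take at a given state. When each state has finitely many successors, transversality still has strong consequences: the set is well-ordered from above, hence countable. With countably many successors, it can be any analytic set with a minimum and a maximum, and nothing else. In the general case, only the minimum and the maximum given by Tarski's theorem survive. All these sets occur in models whose unique bounded recursive payoff is an ordinary discounted sum.

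Second, with $n$ states and a payoff determined by the first $k$ actions, there are at most $k^n$ solutions, and this number is attained.

Third, when each state has finitely many successors, value iteration from below reaches the least solution at each state after at most one passage to the limit and finitely many further steps. Two states suffice to require any prescribed number of further steps. With countably many states, any countable ordinal can be required.

Last, for right-continuous aggregators, weak continuity becomes necessary and sufficient for the value function to be the only solution, once the perturbations may depend on the history and not only on the date.

Section 2 sets out the framework. Section 3 describes and counts the solutions. Section 4 deals with computation, and Section 5 with weak continuity. Proofs are collected in the appendices.

## 2. Transversal models

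### 2.1 The basic assumptions

We use the framework of [4]. Let $X$ be a set of states, $Z$ a set of actions, $\mathbf N=\{0,1,\dots\}$ and $\overline{\mathbf R}=[-\infty,+\infty]$. An aggregator is a map $A:Z\times\overline{\mathbf R}\to\overline{\mathbf R}$. Each state $x$ has a nonempty set $\Gamma(x)\subset X$ of successors, and $\Omega(x,y)\subset Z$ is the nonempty set of actions leading from $x$ to $y\in\Gamma(x)$.

A *move* at $x$ is a pair $(z,y)$ with $y\in\Gamma(x)$ and $z\in\Omega(x,y)$. A *path* from $x_0$ is a sequence of moves $(z_t,x_{t+1})$ at $x_t$, $t\in\mathbf N$. For $\mathbf z=(z_t)$, put

$$A^n(\mathbf z,c)=A(z_0,A(z_1,\dots,A(z_{n-1},c)\cdots)).$$

The Bellman operator acts on functions $v:X\to\overline{\mathbf R}$ by

$$Bv(x)=\sup_{y\in\Gamma(x)}\ \sup_{z\in\Omega(x,y)}A(z,v(y)).$$

Two functions $\underline v,\overline v:X\to\overline{\mathbf R}$ are given. The difference of two equal infinities is taken to be $0$.

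**Assumption IM.** [Increasing Monotonicity] Each map $A(z,\cdot)$ is nondecreasing.

**Assumption II.** [Invariant Interval] $\underline v\le\overline v<+\infty$, $\ \underline v\le B\underline v$ and $B\overline v\le\overline v$.

**Assumption T.** [Transversality]

- (T1) $\liminf_n\big(A^n(\mathbf z,\underline v(x_n))-A^n(\mathbf z,0)\big)\ge0$ on every path with $\limsup_nA^n(\mathbf z,0)>-\infty$.
- (T2) $\limsup_n\big(A^n(\mathbf z,\overline v(x_n))-A^n(\mathbf z,0)\big)\le0$ on every path.

**Definition 2.1.** A *transversal model* is a tuple $(A,\Gamma,\Omega,\underline v,\overline v)$ satisfying IM, II and T. Its set of solutions, and the set of their values at $x$, are

$$\mathcal S=\{v\in[\underline v,\overline v]:Bv=v\},\qquad \mathcal S(x)=\{v(x):v\in\mathcal S\}.$$

### 2.2 Payoffs and solutions

The next lemma collects consequences of transversality, most of them implicit in [4] (the proof is in Appendix A).

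**Lemma 2.1.** *In a transversal model:*

1. *On every path, $w(\mathbf z)=\lim_nA^n(\mathbf z,0)$ exists, and $A^n(\mathbf z,v(x_n))\to w(\mathbf z)$ for every $v\in[\underline v,\overline v]$. For $v=\overline v$, this sequence is nonincreasing.*
2. *$\mathcal S$ has a least element $v^-$ and a greatest element $v^+$. If $v^*(x)$ denotes the supremum of $w$ over the paths from $x$, then $v^*\le\lim_nB^n\underline v\le v^-$.*
3. *If, along a path, $c_t\le\overline v(x_t)$ and $c_t\le A(z_t,c_{t+1})$ for every $t$, then $c_0\le v^*(x_0)$.*

Theorem 4.2 of [4] asserts that, if a transversal model also satisfies weak continuity at $\overline v$ (recalled in Section 5), then $\mathcal S=\{v^*\}$ and $B^n\underline v\to v^*$.

### 2.3 Discounted models with an idle bonus

Most of our examples add to discounted utility a bonus that depends on the future payoff, but that no feasible path earns.

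**Definition 2.2.** Let $\beta\in[0,1[$. A model is *$\beta$-discounted* if $Z$ is a bounded subset of $\mathbf R$,

$$A(z,v)=z+\beta v+g(v)\tag{2.1}$$

for a bounded nondecreasing function $g\ge0$ (with $0\cdot\infty=0$), and

$$\lim_nA^n(\mathbf z,c)=\sum_{t\ge0}\beta^tz_t\quad\text{on every path and for every }c\in\mathbf R.\tag{2.2}$$

In such a model every pair of bounded functions satisfies T. Unless stated otherwise, we take $\underline v=-K$ and $\overline v=K$, where $K=(\sup_{z\in Z}|z|+\sup g)/(1-\beta)$. The model is then transversal, and $\mathcal S$ is the set of *all* bounded solutions. By (2.2), the discounted sum is the only bounded payoff $U$ on feasible paths such that $U(z_0,z_1,\dots)=A(z_0,U(z_1,\dots))$.

**Example 2.1.** Take one state, $Z=[-1,0[$ and $g(v)=(1-\beta)\mathbf 1_{v\ge1}$. The Bellman equation reads $v=\beta v+g(v)$, and its real solutions are $v^*=0$ and $1$. A promise of $1$ tomorrow yields almost $1$ today. The supremum in the Bellman equation treats this as enough to renew the promise, although no action does so.

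## 3. Solutions to the Bellman equation

### 3.1 The values of the solutions at a state

Recall that a nonempty set of reals is *analytic* if it is a continuous image of $\mathbf N^{\mathbf N}$ or, equivalently, of a Borel subset of a Polish space [8, Section 14]. Our main result is the following (the proof is in Appendix C).

**Theorem 3.1.** *Let $E\subset\mathbf R$. Say that $E$ occurs in a model if $E=\mathcal S(x)$ for one of its states $x$.*

1. *[Finitely many successors] $E$ occurs in a transversal model in which every $\Gamma(x)$ is finite if and only if $E$ has a minimum and contains no strictly increasing infinite sequence.*
2. *[Countably many successors] $E$ occurs in a transversal model in which every $\Gamma(x)$ is countable if and only if $E$ is analytic and has a minimum and a maximum.*
3. *[General case] $E$ occurs in a transversal model if and only if $E$ has a minimum and a maximum.*

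*In each case, and for any prescribed $\beta\in[0,1[$, the model can be chosen $\beta$-discounted. One state suffices in case 1, and countably many states suffice in case 2. In cases 2 and 3, one can take $g=b\,\mathbf 1_{v\ge0}$ for a constant $b>0$.*

**Remark 3.1.** A subset of $\overline{\mathbf R}$ with no strictly increasing sequence is countable, since each of its non-minimal elements is the upper end of a gap. The necessity proofs allow the value $-\infty$. Hence a transversal model with finitely many states has at most countably many solutions, whatever its action sets and the discontinuities of its aggregator. With countably many states and a single jump, $\mathcal S(x)$ can be an interval, a Cantor set or a non-Borel set.

### 3.2 The number of solutions with finitely many states

Case 1 has a quantitative counterpart. The influence of the terminal payoff after $k$ periods is measured by

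$$\rho_k=\sup\big\{A^k(\mathbf z,\overline v(x_k))-A^k(\mathbf z,\underline v(x_k))\big\},$$

the supremum being over all paths from all states. We say that *the payoff is determined by the first $k$ actions* if $A^k(\mathbf z,\cdot)$ is constant on every path. This implies $\rho_k=0$.

**Theorem 3.2.** *Let $n,k\ge1$.*

1. *[Upper bound] In a transversal model with $n$ states and $\rho_k<+\infty$, the set $\mathcal S$ can be divided into at most $k^n$ classes such that $v\le u+\rho_k$ whenever $u$ and $v$ are in the same class. In particular, if $\rho_k=0$, there are at most $k^n$ solutions.*
2. *[Sharpness] Some transversal model with $n$ states, whose payoff is determined by the first $k$ actions, has exactly $k^n$ solutions.*

The proof (Appendix D) locates a solution by comparing it, at each state, with $k-1$ finite-horizon values.

**Remark 3.2.** Finiteness of $X$ is essential. For $\beta=0$, the models built for cases 2 and 3 of Theorem 3.1 satisfy $A^2(\mathbf z,c)=z_0$ on every path and for every $c$. Thus $\rho_2=0$ is compatible with a continuum of values at one state.

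## 4. Computation of the least solution

Without weak continuity, $\lim_nB^n\underline v$ need not be a solution. The iteration can be continued along the ordinals:

$$v_0=\underline v,\qquad v_{\alpha+1}=Bv_\alpha,\qquad v_\alpha=\sup_{\delta<\alpha}v_\delta\quad\text{for limit }\alpha.$$

This sequence is nondecreasing and eventually equals $v^-$ (Cousot and Cousot [6]). Transfinite iteration is used in additive stochastic problems by Maitra and Sudderth [9] and Yu [13].

Let $\kappa(x)$ be the least $\alpha$ with $v_\alpha(x)=v^-(x)$, and let $\omega$ be the first infinite ordinal. Under weak continuity, $\kappa(x)\le\omega$ by [4]. The next theorem gives the exact bounds without it (the proof is in Appendix E).

**Theorem 4.1.**

1. *Consider a transversal model in which every $\Gamma(x)$ is finite. At each state $x$, the sequence $B^n\underline v(x)$ converges to $v^*(x)$ or is eventually constant. Moreover, $\kappa(x)<\omega+\omega$.*
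2. *Every ordinal below $\omega+\omega$ equals $\kappa(x)$ for a state of some transversal model with two states.*
3. *In every transversal model, $\kappa(x)$ is countable. For each $\beta\in[0,1[$, every countable ordinal equals $\kappa(x)$ for a state of some $\beta$-discounted model with countably many states, a suitable constant $\underline v$, and a unique bounded solution.*

Thus, with finitely many successors, whenever value iteration converges to a wrong number at some state, it reaches that number in finitely many steps.

## 5. A necessary and sufficient form of weak continuity

Fix $x_0$. A *perturbation* $\varepsilon$ assigns a number in $]0,1]$ to each finite feasible history $(x_0,z_0,\dots,z_{t-1},x_t)$, $t\ge1$. Along a path, denote this number by $\varepsilon_t$, and put

$$A^n_\varepsilon=A\Big(z_0,\ \varepsilon_1+A\big(z_1,\ \dots\ \varepsilon_{n-1}+A(z_{n-1},\overline v(x_n))\cdots\big)\Big),$$

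$$f_{x_0}(\varepsilon)=\sup_{\text{paths from }x_0}\ \inf_{n\ge1}A^n_\varepsilon .$$

For $\varepsilon=0$, the same formula gives $f_{x_0}(0)=v^*(x_0)$ by Lemma 2.1.

This function is introduced in [4, Definition 4.2] for perturbations that depend on the date alone. Weak continuity requires it to be upper semicontinuous at $0$, for a topology in which every neighbourhood of $0$ contains a positive sequence. It therefore implies

$$\inf_\varepsilon f_{x_0}(\varepsilon)=f_{x_0}(0)\quad\text{for every }x_0\in X,\tag{5.1}$$

where the infimum is over all perturbations.

**Theorem 5.1.** *Consider a transversal model in which each $A(z,\cdot)$ is right-continuous on $[-\infty,+\infty[$. Then $\inf_\varepsilon f_{x_0}(\varepsilon)=v^+(x_0)$ for every $x_0$. Consequently, $\mathcal S=\{v^*\}$ if and only if (5.1) holds.*

The proof is in Appendix F. Vanishing perturbations are also used to select an extremal solution, for additive costs, in [1]. Here, dependence on the history cannot be dispensed with.

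**Example 5.1.** Let $A(z,v)=z+\mathbf 1_{v\ge0}$. The state $o$ has the moves $(0,y_i)$, $i\in\mathbf N$. The state $y_i$ has the single move $(-2^{-i},\bot)$, and $\bot$ has the single move $(-2,\bot)$. This model is $0$-discounted. Its only solution is $v^*$, with values $0$, $-2^{-i}$ and $-2$ at $o$, $y_i$ and $\bot$. If $\varepsilon$ depends on the date alone, choosing $i$ with $2^{-i}\le\varepsilon_1$ gives $f_o(\varepsilon)=1>f_o(0)$. So weak continuity fails although $\mathcal S=\{v^*\}$.

## A. Proof of Lemma 2.1

Fix a path, and put $L_n=A^n(\mathbf z,\underline v(x_n))$, $P_n=A^n(\mathbf z,0)$ and $U_n=A^n(\mathbf z,\overline v(x_n))$. Since $A(z_n,\overline v(x_{n+1}))\le B\overline v(x_n)\le\overline v(x_n)$, the sequence $U_n$ is nonincreasing, and $L_n\le U_n<+\infty$.

Let $\eta>0$. By (T2), $U_n\le P_n+\eta$ for large $n$. If $P_n\to-\infty$, all three sequences therefore tend to $-\infty$. Otherwise (T1) applies, and for large $n$,

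$$U_n\le P_n+\eta\le L_n+2\eta\le U_n+2\eta .$$

These inequalities remain valid when some terms are infinite. Hence the three sequences have the same limit, and IM gives Assertion 1.

Tarski's theorem [12], applied on $[\underline v,\overline v]$, gives $v^-$ and $v^+$. The sequence $B^n\underline v$ is nondecreasing, and $L_n\le B^n\underline v(x_0)\le v^-(x_0)$. This gives Assertion 2.

For Assertion 3, note that $c_0\le A^n(\mathbf z,c_n)\le U_n\to w(\mathbf z)\le v^*(x_0)$. QED

## B. Two auxiliary lemmas

The first lemma converts an infinite sequence of strict improvements into a feasible path.

**Lemma B.1.** *Consider a transversal model in which every $\Gamma(x)$ is finite, and a set $R\subset X$ with $\Gamma(R)\subset R$. Let $p\in\{0,1\}$, and let $u_j\in[\underline v,\overline v]$ satisfy $Bu_j=u_{j+p}$ for all $j\in\mathbf N$. Assume that $(u_j(y))_j$ is eventually monotone for each $y\in R$. If, at some $x\in R$, it is eventually nondecreasing and not eventually constant, then $\lim_ju_j(x)\le v^*(x)$.*

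*Proof.* Let $Y$ be the set of such states, and let $\ell=\lim_ju_j$ on $R$. On $R\setminus Y$, the sequence is eventually nonincreasing.

We claim that, for $x\in Y$ and $c<\ell(x)$, there are a move $(z,y)$ at $x$ with $y\in Y$ and a number $c'<\ell(y)$ such that $c\le A(z,c')$.

Since $\Gamma(x)$ is finite, we can choose $j$ such that:

- $(u_i(y))_{i\ge j}$ is nondecreasing for $y\in\Gamma(x)\cap Y$, and nonincreasing for $y\in\Gamma(x)\setminus Y$;
- $u_{j+p+1}(x)>u_{j+p}(x)\ge c$.

Then $Bu_{j+1}(x)>Bu_j(x)\ge c$, so some move $(z,y)$ satisfies

$$A(z,u_{j+1}(y))>Bu_j(x)\ge A(z,u_j(y)).$$

By IM, $u_{j+1}(y)>u_j(y)$. Hence $y\in Y$, and $c'=u_{j+1}(y)$ is strictly smaller than $\ell(y)$. This proves the claim.

Start from $x_0=x$ and any $c_0<\ell(x)$, and apply the claim repeatedly. We obtain a path with $c_t<\ell(x_t)\le\overline v(x_t)$ and $c_t\le A(z_t,c_{t+1})$. Lemma 2.1(3) gives $c_0\le v^*(x)$. QED

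**Lemma B.2.** *Let $Z\subset\mathbf R$ be bounded, and let $A$ be given by (2.1), with $g\ge0$ bounded, nondecreasing and right-continuous. Assume that, along every path, each bounded sequence with $a_t=A(z_t,a_{t+1})$ satisfies $g(a_t)=0$ for all $t\ge1$. Then (2.2) holds. It also holds if $g$ is replaced by any nondecreasing function between $0$ and $g$.*

*Proof.* Nonnegativity of the bonus gives $\liminf_nA^n(\mathbf z,c)\ge\sum_t\beta^tz_t$. By monotonicity, it suffices to prove the opposite bound for $g$ itself and for $c\ge K$.

In that case $A(z,c)\le c$ for all $z$. The numbers $A(z_t,\dots,A(z_{n-1},c)\cdots)$ therefore decrease with $n$ to a limit $a_t\in[-K,c]$. Right-continuity gives $a_t=A(z_t,a_{t+1})$. By hypothesis, $a_t=z_t+\beta a_{t+1}$ for all $t$, so $a_0=\sum_t\beta^tz_t$. QED

## C. Proof of Theorem 3.1

In every transversal model, $\mathcal S(x)$ has the minimum $v^-(x)$ and the maximum $v^+(x)$. This proves necessity in case 3. In cases 1 and 2, let $R$ be the countable set consisting of $x$ and the states reachable from it.

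**Step 1: necessity in case 1.** Suppose that $u_j\in\mathcal S$ and that $u_j(x)$ is strictly increasing. By a diagonal extraction, we may assume that $(u_j(y))_j$ is eventually monotone for each $y\in R$. Lemma B.1 with $p=0$ and Lemma 2.1(2) give

$$\lim_ju_j(x)\le v^*(x)\le u_0(x),$$

a contradiction.

**Step 2: necessity in case 2.** For $y\in R$ and $y'\in\Gamma(y)$, the map $c\mapsto\sup_{z\in\Omega(y,y')}A(z,c)$ is monotone, hence Borel. So $v\mapsto Bv(y)$ is a countable supremum of Borel functions on the Polish space $\overline{\mathbf R}^R$. The set $\mathcal S_R$ of functions on $R$ that lie between $\underline v$ and $\overline v$ and solve the Bellman equation on $R$ is therefore Borel.

Every $u\in\mathcal S_R$ extends to an element of $\mathcal S$. Indeed, the functions of $[\underline v,\overline v]$ equal to $u$ on $R$ form a complete lattice that $B$ preserves, and Tarski's theorem applies. Thus $\mathcal S(x)$ is a coordinate projection of $\mathcal S_R$, and is analytic.

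In the remaining steps, $\beta\in[0,1[$ is fixed, $m=\min E$ and $M=\max E$.

**Step 3: sufficiency in case 1.** Every nonempty subset of $E$ has a maximum. Put $\sigma(v)=\max\{s\in E:s\le v\}$ for $v\ge m$, and $\sigma(v)=m$ for $v<m$. Take one state, at which all actions are feasible, and

$$Z=[(1-\beta)m-1,\ (1-\beta)m[,\qquad g=(1-\beta)(\sigma-m).$$

Then $Bv=\beta v+(1-\beta)\sigma(v)$, whose set of real fixed points is $E$.

It remains to check (2.2). The closure of $E$ has the same minimum and contains no strictly increasing sequence, and replacing $E$ by its closure can only increase $g$. By the last sentence of Lemma B.2, we may assume for this check that $E$ is closed. Then $\sigma$ is right-continuous.

Let $(a_t)$ be bounded, with $a_t=A(z_t,a_{t+1})$. Then

$$a_t<\beta a_{t+1}+(1-\beta)\sigma(a_{t+1}).\tag{C.1}$$

Suppose that $a_t\ge m$ for some $t$. By (C.1), $a_{t+1}\ge m$, so $\sigma(a_{t+1})\le a_{t+1}$ and $a_t<a_{t+1}$. The sequence is thus strictly increasing from date $t$ on, with some limit $a$. The numbers $\sigma(a_r)$, $r\ge t$, form a nondecreasing sequence in $E$, so they eventually equal some $s<a$. Passing to the limit in (C.1) gives $a\le s$, a contradiction. Hence $a_t<m$ and $g(a_t)=0$ for all $t$, and Lemma B.2 applies.

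**Step 4: a family of models with a single jump.** Fix $b>M-m$, and put $g=b\,\mathbf 1_{v\ge0}$ and $\lambda=-(b+1)/(1-\beta)$.

Let $G$ be a set in which each element has a set of *links* $(i,y)\in\mathbf N\times G$. For $H\subset G$, let

$$\Phi(H)=\{x\in G:\ x\text{ has links }(i,y)\text{ with }y\in H\text{ and }i\text{ arbitrarily large}\}.$$

Given $q:G\to[m,M]$, define a model on $G\cup\{\bot,o\}$ by the following moves:

- each link $(i,y)$ of $x\in G$ gives the move $(-b-2^{-i},y)$ at $x$;
- each state of $G\cup\{\bot\}$ has the move $(-b-1,\bot)$;
- the state $o$ has the move $(m-\beta\lambda,\bot)$ and the moves $(q(y)-b,y)$, $y\in G$.

**Claim.** *This model is $\beta$-discounted, and*

$$\mathcal S(o)=\big\{\sup\big(\{m\}\cup q(H)\big):\ H=\Phi(H)\big\}.\tag{C.2}$$

*Proof.* No move leads to $o$, and every move at another state satisfies $A(z,c)<\beta c$ for real $c$. A bounded sequence as in Lemma B.2 thus satisfies $a_t<\beta a_{t+1}$ for $t\ge1$. Its supremum over $t\ge1$ is then at most $0$, so $a_t<0$ for $t\ge1$. This gives (2.2).

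In the same way, a bounded solution $v$ is nonpositive on $G\cup\{\bot\}$. Also $v(\bot)<0$, whence $v(\bot)=\lambda$. Let $H=\{y\in G:v(y)=0\}$. A link $(i,y)$ is worth $-2^{-i}$ if $y\in H$, and less than $-b$ otherwise. The move to $\bot$ is worth $\lambda$. Hence $H=\Phi(H)$. At $o$, the move to $\bot$ is worth $m$, while the move to $y$ is worth $q(y)$ if $y\in H$ and less than $m$ otherwise. So $v(o)=\sup(\{m\}\cup q(H))$.

Conversely, let $H=\Phi(H)$. On bounded functions on $G\cup\{\bot\}$, define $B_H$ like $B$, with $g(v(y))$ replaced by $b\,\mathbf 1_H(y)$. It is a $\beta$-contraction. Since $H\subset\Phi(H)$, it preserves the closed set of nonpositive functions that vanish on $H$, so its fixed point $v$ belongs to this set. Since $\Phi(H)\subset H$, we have $v<0$ outside $H$. Thus $g(v)=b\,\mathbf 1_H$, and $v$ solves the Bellman equation on $G\cup\{\bot\}$. Extending $v$ to $o$ by that equation proves (C.2). QED

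**Step 5: sufficiency in case 2.** Let $\varphi:\mathbf N^{\mathbf N}\to E$ be continuous and onto. We use the standard coding of closed subsets of $\mathbf N^{\mathbf N}$ by trees [8, Section 2].

Let $G$ consist of the finite sequences $s$ of nonnegative integers and of further states $d_1,d_2,\dots$

- The sequence $s$ has the links $(i,s')$, for all $i$ and all extensions $s'$ of $s$ by one term. Put $q(s)=\inf\{\varphi(\xi):\xi\text{ extends }s\}$.
- The state $d_\ell$ has the links $(i,s^\ell_i)$, where $(s^\ell_i)_i$ lists the sequences of length $\ell$ without repetition. Put $q(d_\ell)=M$.

Let $\mathcal T$ be the set of finite sequences belonging to $H$. Then $H=\Phi(H)$ amounts to two conditions. First, $s\in\mathcal T$ if and only if some extension of $s$ by one term is in $\mathcal T$; that is, $\mathcal T$ is a tree without terminal nodes. Second, $d_\ell\in H$ if and only if level $\ell$ of $\mathcal T$ is infinite.

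If $\mathcal T$ is empty, the supremum in (C.2) is $m$. If some level is infinite, it is $M$. Otherwise, the set $C$ of infinite branches of $\mathcal T$ is nonempty and compact. Each $s\in\mathcal T$ lies on a branch, so $q(s)\le\max_C\varphi$. Along a branch $\xi$, continuity of $\varphi$ gives $q(s)\to\varphi(\xi)$. So the supremum is $\max_C\varphi$, which belongs to $E$.

Thus $\mathcal S(o)\subset E$. The tree with the single branch $\xi$ gives the value $\varphi(\xi)$, so $\mathcal S(o)=E$.

**Step 6: sufficiency in case 3.** Let $G$ consist of the points of $E$ and of the injective sequences $d=(s_i)_{i\in\mathbf N}$ in $E$. A point $s$ has the links $(i,s)$, $i\in\mathbf N$, and $q(s)=s$. A sequence $d$ has the links $(i,s_i)$, and $q(d)=M$.

Each $F\subset E$ equals $H\cap E$ for exactly one fixed point $H$ of $\Phi$, and this $H$ contains a sequence $d$ if and only if $F$ is infinite. The supremum in (C.2) is $M$ for infinite $F$, and $\max(\{m\}\cup F)$ for finite $F$. Hence $\mathcal S(o)=E$. QED

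## D. Proof of Theorem 3.2

**Step 1: the upper bound.** For $j\ge1$, let $W_j(x)$ be the supremum of $A^j(\mathbf z,\overline v(x_j))$ over the paths from $x$. By Lemma 2.1(1), $W_j$ is nonincreasing in $j$. For every $u\in\mathcal S$,

$$u\le B\overline v=W_1,\qquad W_k\le B^k\underline v+\rho_k\le u+\rho_k.\tag{D.1}$$

Define $\tau_u:X\to\{0,\dots,k-1\}$ by

$$\tau_u(x)=\#\{j:\ 1\le j\le k-1,\ W_j(x)\le u(x)\}.$$

There are at most $k^n$ such functions. It suffices to show that $\tau_u\ne\tau_v$ whenever $u,v\in\mathcal S$ and $v(x')>u(x')+\rho_k$ for some $x'$.

Let $D=\{x:v(x)>u(x)\}$. For $x\in D$, put

$$j(x)=\sup\{j\ge1:W_j(x)\ge v(x)\}.$$

By (D.1), $j(x)\ge1$ on $D$, while $x'\in D$ and $j(x')\le k-1$. Choose $x\in D$ minimizing $j(x)$, and call this minimum $j$.

Since $\Gamma(x)$ is finite, some $y\in\Gamma(x)$ satisfies

$$v(x)=\sup_{z\in\Omega(x,y)}A(z,v(y)).\tag{D.2}$$

If $v(y)\le u(y)$, then $v(x)\le Bu(x)=u(x)$, which is false. So $y\in D$, and minimality of $j$ gives $W_j(y)\ge v(y)$.

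Suppose that this inequality is strict. Then some path from $y$ has $A^j(\mathbf z,\overline v(x_j))\ge v(y)$. Placing an arbitrary $z\in\Omega(x,y)$ in front of it gives $W_{j+1}(x)\ge A(z,v(y))$. By (D.2), $W_{j+1}(x)\ge v(x)$, contrary to $j(x)=j$.

Hence $u(y)<W_j(y)=v(y)$ with $1\le j\le k-1$, and $\tau_u(y)<\tau_v(y)$.

**Step 2: sharpness.** Take $n$ disjoint copies of the one-state model of Appendix C, Step 3, with $\beta=0$ and $E=\{0,\dots,k-1\}$. Then $\mathcal S=E^n$. Since $A(z,c)=z+\sigma(c)<\sigma(c)$, we have

$$\sigma(A(z,c))\le\max\{\sigma(c)-1,0\}.$$

As $\sigma\le k-1$, it follows that $A^k(\mathbf z,c)=z_0$ for every $c$. QED

## E. Proof of Theorem 4.1

**Step 1: Assertion 1.** Apply Lemma B.1 with $R=X$, $p=1$ and $u_j=v_j$. If $v_j(x)$ is not eventually constant, its limit is at most $v^*(x)$. By Lemma 2.1(2), it then equals $v^*(x)$.

Now take $u_j=v_{\omega+j}$. Since $u_0\ge v^*$, Lemma B.1 forces $u_j(x)$ to be eventually constant at every state. As $\Gamma(x)$ is finite, for large $j$ we get

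$$Bv_{\omega+\omega}(x)=Bu_j(x)=u_{j+1}(x)=v_{\omega+\omega}(x).$$

So $v_{\omega+\omega}=v^-$, and $\kappa(x)<\omega+\omega$.

**Step 2: Assertion 2.** Fix $J\in\mathbf N$. Let $X=\{0,1\}$ and $Z=\{0,\dots,J\}\times[-1,0[$, with

$$A((0,r),v)=r+\tfrac v2,\qquad A((j,r),v)=r-1+(j+1)\mathbf 1_{v\ge j-1}\quad(j\ge1).$$

The actions $(0,r)$, called *waits*, are available at both states and leave the state unchanged. For $j\ge1$, the actions $(j,r)$, called *switches of index $j$*, are available at the state $j \bmod 2$ and lead to the other state.

We first show that, on every path, $A^n(\mathbf z,c)$ has a finite limit independent of $c\in\mathbf R$. In the nested expression $A^n(\mathbf z,c)$, say that a switch of index $j$ *succeeds* if its argument is at least $j-1$. Its output is always less than $j$, and is negative if it fails. A wait preserves each inequality $v<j$ with $j\ge0$.

Consider two successive switches before date $n$, of indices $j'$ and then $j$. If the first succeeds, its argument is nonnegative, so the second succeeds too. Moreover $j'-1<j$. Since $j$ and $j'$ have opposite parities, $j'<j$. Thus the first switch of the path fails as soon as more than $J$ switches occur before date $n$.

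If the path has infinitely many switches, $A^n(\mathbf z,c)$ is therefore independent of $n$ and $c$ for large $n$. If it has finitely many, the value of the final run of waits converges to a negative number independent of $c$. All switches then fail for large $n$, and the limit is again finite and independent of $c$.

So T holds for every bounded pair. Assumption II holds for $\overline v=J$ and either $\underline v=-1$ or $\underline v=0$.

Here $Bv(x)$ is the largest of $v(x)/2$ and the numbers $-1+(j+1)\mathbf 1_{v(1-x)\ge j-1}$, for $1\le j\le J$ with $j\equiv x \pmod 2$. By induction, for $1\le j\le J$, the function $B^j0$ equals $j$ at the state $j\bmod 2$ and $j-1$ at the other state. Moreover, $B^J0$ is a fixed point.

Thus $\underline v=0$ gives $\kappa(J\bmod 2)=J$. For $\underline v=-1$, we get $v_n=-2^{-n}$ and $v_\omega=0$, so $\kappa(J\bmod2)=\omega+J$.

**Step 3: Assertion 3.** The upper bound is a standard argument. Let $\omega_1$ be the first uncountable ordinal. For each $y$, the monotone family $(v_\alpha(y))_{\alpha<\omega_1}$ is eventually constant. So, for each move $(z,y)$ at $x$, some $\alpha<\omega_1$ satisfies

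$$A(z,v_{\omega_1}(y))=A(z,v_\alpha(y))\le v_{\omega_1}(x).$$

Hence $v_{\omega_1}=v^-$, and $\kappa(x)<\omega_1$.

Now let $g$ and $\lambda$ be as in Appendix C, Step 4, with $b=1$. Take as states the ordinals up to a given countable ordinal, with the following moves:

- the state $0$ has the single move $(-2,0)$;
- the state $1$ has the moves $(-\beta\lambda-2^{-i},0)$, $i\in\mathbf N$;
- a state $\gamma\ge2$ has the moves $(-1-2^{-i},\gamma_i)$, $i\in\mathbf N$, where $1\le\gamma_0\le\gamma_1\le\cdots$ and $\sup_i(\gamma_i+1)=\gamma$.

Every path reaches $0$. A bounded sequence as in Lemma B.2 equals $\lambda$ at the state $0$, equals some $-2^{-i}$ at the state $1$, and satisfies $a_t<\beta a_{t+1}$ before that. It is thus negative, and the model is $\beta$-discounted. By induction on the state, its only bounded solution equals $\lambda$ at $0$ and $0$ elsewhere.

Take $\underline v=\lambda$ and $\overline v=K$, which satisfy II. Then $\kappa(0)=0$, and all iterates are nonpositive. We show by induction on $\gamma\ge1$ that $v_\alpha(\gamma)=0$ if and only if $\alpha\ge\gamma$. This is clear for $\gamma=1$ and for $\alpha=0$. For $\gamma\ge2$ and $\alpha\ge1$,

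$$v_\alpha(\gamma)=\sup_i\ \sup_{\delta<\alpha}A(-1-2^{-i},v_\delta(\gamma_i)).$$

The inner supremum is $-2^{-i}$ if $\gamma_i<\alpha$, and at most $-1$ otherwise. So $v_\alpha(\gamma)=0$ if and only if $\gamma_i<\alpha$ for infinitely many $i$, that is, if and only if $\gamma\le\alpha$. Hence $\kappa(\gamma)=\gamma$. QED

## F. Proof of Theorem 5.1

**Step 1: $f_{x_0}(\varepsilon)\ge v^+(x_0)$ for every perturbation.** This step adapts [4, Appendix J, Step 2]. We may assume $v^+(x_0)>-\infty$. Let $c<v^+(x_0)$, and choose a move with $A(z_0,v^+(x_1))>c$.

Once the history up to $x_t$ is chosen, $\varepsilon_t$ is known. Since $Bv^+(x_t)=v^+(x_t)<+\infty$, we can choose a move with

$$\varepsilon_t+A(z_t,v^+(x_{t+1}))\ge v^+(x_t).$$

On the resulting path, IM and $v^+\le\overline v$ give $A^n_\varepsilon\ge A(z_0,v^+(x_1))>c$ for every $n$.

**Step 2: for every real $c_0>v^+(x_0)$, some perturbation has $f_{x_0}(\varepsilon)\le c_0$.** Put $\overline v_0=\overline v$, and $\overline v_\alpha=\inf_{\delta<\alpha}B\overline v_\delta$ for $\alpha\ge1$. This transfinite sequence is nonincreasing and eventually equals $v^+$ [6]. For a real $c>v^+(x)$, let $r(x,c)$ be the least $\alpha$ with $\overline v_\alpha(x)<c$.

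There is an ordinal $\delta$ with $B\overline v_\delta(x)<c$, where $\delta<r(x,c)$ if $r(x,c)>0$, and $\delta=0$ otherwise. Each move $(z,y)$ at $x$ then satisfies $A(z,\overline v_\delta(y))<c$. By right-continuity, there are a real $c'>\overline v_\delta(y)$ and $e\in\,]0,1]$ such that

$$A(z,c'+e)<c,\qquad r(y,c')\le\delta .$$

Starting from $(x_0,c_0)$, these choices attach numbers $c_t$ and $\varepsilon_t$ to every finite history, with $A(z_t,c_{t+1}+\varepsilon_{t+1})<c_t$. This defines a perturbation.

Along any path, the ordinals $r(x_t,c_t)$ decrease strictly until they reach $0$, and then stay there. Hence $\overline v(x_n)<c_n$ for some $n\ge1$. Backward induction gives $A^n_\varepsilon<c_0$, so $f_{x_0}(\varepsilon)\le c_0$.

**Step 3: conclusion.** Steps 1 and 2 give $\inf_\varepsilon f_{x_0}(\varepsilon)=v^+(x_0)$. Thus (5.1) means that $v^+=v^*$. Since $v^*\le v^-\le v^+$, this is equivalent to $\mathcal S=\{v^*\}$. QED
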